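\documentclass[10pt, a4paper]{scrartcl}

\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\qed}{$\Box$}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\numberwithin{equation}{section}

\title{Minimax optimal plug-in classifiers for precision and recall at the top: the price of ties and of small top fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under a constraint on the predicted positive rate, the cost-sensitive classification error is minimised by cutting off the posterior class probability at a quantile. We extend this result to the case where the posterior probability and its quantile are both estimated. For smooth posterior probabilities we determine the minimax excess cost up to constants which depend neither on the sample sizes, nor on the top fraction $\alpha$, nor on the probability of a tie at the threshold. One score attains this bound for all top fractions and margin conditions considered. Ties turn out to cost a logarithmic factor which is absent from unconstrained classification. Without a margin condition, the minimax loss of precision at the top is of order $(\log(e/\alpha)/n)^{\beta/(2\beta+d)}$ for $n$ labelled instances, smoothness $\beta$ and dimension $d$.
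\\[1ex]
\textsc{Keywords:} Plug-in classifier, precision at the top, recall at the top, mass constraint, ties, minimax rate.
\end{abstract}


\section{Introduction}
\label{se:intro}

The users of a search engine or of a fraud screen can inspect only a fraction $\alpha$ of all instances, and often this fraction is very small. What matters to them is the share of positives among the inspected instances (precision at the top) or the share of all positives that gets inspected (recall at the top). Both criteria lead to binary classification with a constraint on the predicted positive rate.

If the distribution of features and labels is known, the problem is solved by selecting the instances with the largest posterior probability $\eta$ of the positive class \citep[][Proposition~1]{CV}. \citet[][Theorem~2.4]{Tasche} extended this result to arbitrary misclassification costs, to inequality constraints and to \emph{ties}, i.e.\ to the case where $\eta$ equals the threshold with positive probability. His theorem does not say what is lost when $\eta$ and the threshold are estimated, or whether the plug-in approach is then still the best one.

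To describe what is known about these questions, let $n$ and $N$ be the numbers of labelled and unlabelled instances. Suppose that $\eta$ has H\"older smoothness $\beta$ on $\mathbb{R}^d$, put $\rho=\beta/(2\beta+d)$, and let $\gamma$ be the exponent of a margin condition at the threshold.
\begin{itemize}
\item Without a constraint, the minimax excess risk is of order $n^{-(1+\gamma)\rho}$ if $\gamma\beta\le d$, and ties are allowed \citep{AT}. In density level set estimation, ties cost a logarithmic factor for the measure of the symmetric difference, but not for the excess risk \citep{RV}.
\item With the constraint, \citet{CV} obtained rates up to $n^{-2/3}$ for empirical risk minimisation, under conditions which rule out ties. \citet{FF} proved consistency of several learning methods.
\item The work closest to ours is \citet{CDH}, on set-valued classifiers of fixed expected size. They found the minimax rate $n^{-(1+\gamma)\rho}+(n+N)^{-1/2}$ up to a logarithmic factor, assuming that there are no ties.
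\item For a fairness constraint, \citet{ZCD} allow ties and obtain rates without a logarithm. They use a Lagrangian excess risk, and their classifier meets the constraint asymptotically.
\end{itemize}
These results do not give the cost of meeting the constraint in the presence of ties, nor the dependence of the cost on $\alpha$. In this note we determine both. We strengthen the theorem of \citet{Tasche} in three respects:
\begin{itemize}
\item Theorem~\ref{th:score} allows an arbitrary score in place of $\eta$ and a sample in place of the true quantile. It needs no assumption on the distribution and contains Tasche's theorem as the case of zero error.
\item Theorem~\ref{th:main}, the main result, shows for smooth $\eta$ that no learning rule which meets the constraint beats the plug-in approach by more than a constant factor in the worst case. The factor is uniform in $n$, $N$, the probability of a tie and $\alpha$, down to a top fraction which tends to zero polynomially in $n$.
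\item The optimal score does not depend on the costs, on $\alpha$, on the margin condition or on the probability of a tie. It has to be trained only once.
\end{itemize}
Two consequences are worth stating here:
\begin{itemize}
\item For fixed $\alpha$ and under the usual margin condition with $0<\gamma\le d/\beta$, which permits ties, the minimax rate is $(\log n/n)^{(1+\gamma)\rho}+(n+N)^{-1/2}$. The logarithm is necessary. Hence the constrained problem is strictly harder than the unconstrained one, however many unlabelled instances there are.
\item Without a margin condition, the minimax loss of precision at the top is $(\log(e/\alpha)/n)^{\rho}$.
\end{itemize}
The remaining sections have the following content:
\begin{itemize}
\item Section~\ref{se:score} introduces the notation and treats arbitrary scores.
\item Section~\ref{se:minimax} states and proves the minimax theorem.
\item Section~\ref{se:precision} translates it into statements on precision and recall at the top and works out three cases.
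\item Section~\ref{se:concl} sums up and names the questions left open.
\end{itemize}


\section{Constrained minimisation of expected cost with an arbitrary score}
\label{se:score}

We write $x\wedge y$ and $x\vee y$ for minimum and maximum, and $x_+=x\vee 0$.

\begin{assumption}\label{as:0}\
\begin{itemize}
\item $(\Omega,\mathcal{A},\PP)$ is a probability space. The features of an instance are given by a random element $X$ of some measurable space.
\item $A\in\mathcal{A}$, with $0<\PP[A]<1$, is the event that the instance is positive, and $\eta(X)=\PP[A\,|\,X]$ is the posterior probability.
\end{itemize}
\end{assumption}
The setting of \citet{Tasche}, with a $\sigma$-field $\mathcal{H}$ of observable events, is obtained by taking for $X$ the identity map to $(\Omega,\mathcal{H})$. We often drop the argument $X$.

Following \citet{Tasche}, we call a measurable function $H$ of $X$ with values in $[0,1]$ a \emph{randomized decision classifier (RDC)}. Its value is the probability of a positive prediction, so $\E[H]$ is the predicted positive rate. For costs $a,b\ge0$ with $a+b>0$, the expected misclassification cost is
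\begin{equation}\label{eq:cost}
L_{a,b}(H)\ =\ a\,\E[(1-H)\,\one_A]+b\,\E[H\,\one_{A^c}]\ =\ a\,\PP[A]+\E\bigl[(b-(a+b)\,\eta)\,H\bigr].
\end{equation}
If $H$ also depends on samples independent of the instance, then expectations include the samples.

\begin{definition}\label{de:plugin}
Let $0<\alpha<1$. A \emph{score} $S$ is a measurable function of $X$ with values in $[0,1]$.
\begin{itemize}
\item Let $s$ be a $(1-\alpha)$-quantile of $S$, i.e.\ $\PP[S>s]\le\alpha\le\PP[S\ge s]$. The \emph{threshold RDC} is $H_S=\one_{\{S>s\}}+\tau\,\one_{\{S=s\}}$, with $\tau\in[0,1]$ such that $\E[H_S]=\alpha$.
\item Let $X_1,\dots,X_m$ be independent copies of $X$, independent of the instance (the calibration sample). The \emph{rank RDC} is
\begin{equation}\label{eq:rank}
\widehat H_S\ =\ 1\wedge\left(\frac{\alpha\,(m+1)-\#\{i: S(X_i)>S(X)\}}{1+\#\{i: S(X_i)=S(X)\}}\right)_{\!+}.
\end{equation}
\end{itemize}
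\end{definition}
The optimal classifier of \citet{Tasche} is $H_\eta$. Formula \eqref{eq:rank} is the randomized rank rule known from permutation tests and conformal prediction \citep{VGS}. We define the \emph{regret} of $H$ as
\[
R(H)\ =\ \E[\eta\,(H_\eta-H)].
\]
If $\E[H]=\alpha$, then $L_{a,b}(H)-L_{a,b}(H_\eta)=(a+b)\,R(H)$ by \eqref{eq:cost}. Thus the regret measures the excess cost for all $a$ and $b$ at once.

\begin{theorem}\label{th:score}
Under Assumption~\ref{as:0}, fix $0<\alpha<1$, a $(1-\alpha)$-quantile $q$ of $\eta$ and a score $S$. Put $G=|\eta-q|$, $D=|S-\eta|$ and
\begin{equation}\label{eq:Delta}
\Delta(S)\ =\ \inf_{t\ge0}\Bigl\{4\,t\,\min\bigl(\alpha,\,1-\alpha,\,\PP[0<G\le8t]\bigr)+2\,\E\bigl[(D-t-G/4)_+\bigr]\Bigr\}.
\end{equation}
Then $\E[\widehat H_S]=\E[H_S]=\alpha$ and
\begin{equation}\label{eq:two}
R(H_S)\ \le\ \Delta(S),\qquad \E\bigl[|\widehat H_S-H_S|\bigr]\ \le\ \sqrt{\frac{\alpha\,(1-\alpha)}{m+1}}.
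\end{equation}
Moreover, for $a,b\ge0$ with $a+b>0$ and an RDC $H$, the inequalities
\begin{equation}\label{eq:compare}
\frac{L_{a,b}(H_S)-L_{a,b}(H)}{a+b}\ \le\ \Delta(S),\qquad
\frac{L_{a,b}(\widehat H_S)-L_{a,b}(H)}{a+b}\ \le\ \Delta(S)+\frac12\sqrt{\frac{\alpha\,(1-\alpha)}{m+1}}
\end{equation}
hold in each of the following cases:
\begin{itemize}
\item[(i)] $q<\frac b{a+b}$ and $\E[H]\ge\alpha$.
\item[(ii)] $q>\frac b{a+b}$ and $\E[H]\le\alpha$.
\item[(iii)] $q=\frac b{a+b}$.
\end{itemize}
\end{theorem}
The proof starts from the representation of the excess risk in Proposition~1 of \citet{CV}. If there are ties, there may be many optimal classifiers. The point is to compare $H_S$ with one that is close to it, rather than with $H_\eta$.

\textbf{Proof of Theorem~\ref{th:score}.} \emph{Step 1: the regret of $H_S$.} Let $F=\{\eta=q\}$. Since $q$ is a quantile, $0\le\alpha-\PP[\eta>q]\le\PP[F]$. Put $H^\ast=\one_{\{\eta>q\}}$ outside $F$. On $F$ put
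\[
H^\ast=\begin{cases} \lambda\,H_S, & \text{if }\ \E[H_S\,\one_F]\ge\alpha-\PP[\eta>q],\\
1-\lambda\,(1-H_S), & \text{otherwise,}\end{cases}
\]
where $\lambda\in[0,1]$ is chosen such that $\E[H^\ast]=\alpha$. Then $\E[\eta\,H^\ast]=\E[\eta\,H_\eta]$. With $W=|H_S-H^\ast|$ and $R=R(H_S)$, we get
\[
R\ =\ \E[(\eta-q)\,(H^\ast-H_S)]\ =\ \E[G\,W].
\]
Likewise $\E[S\,(H_S-H^\ast)]=\E[(S-s)\,(H_S-H^\ast)]\ge0$. Therefore
\begin{equation}\label{eq:basic}
R\ \le\ \E[(\eta-S)\,(H^\ast-H_S)]\ \le\ \E[D\,W].
\end{equation}
Both RDCs have mean $\alpha$, so $\E[W]\le2\min(\alpha,1-\alpha)$. Their difference has mean zero and does not change sign on $F$, so $\E[W\,\one_F]\le\E[W\,\one_{F^c}]$. For $t\ge0$ it follows that
\[
t\,\E[W]\ \le\ 2\,t\,\E[W\,\one_{\{G>0\}}]\ \le\ 2\,t\,\PP[0<G\le8t]+\tfrac14\,\E[G\,W].
\]
Inserting $D\le t+G/4+(D-t-G/4)_+$ into \eqref{eq:basic}, we obtain
\[
R\ \le\ 2\,t\,\min\bigl(\alpha,1-\alpha,\PP[0<G\le8t]\bigr)+\tfrac14R+\tfrac14R+\E\bigl[(D-t-G/4)_+\bigr].
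\]
This proves $R\le\Delta(S)$.

\emph{Step 2: the rank RDC.} Put $X_0=X$. For $0\le j\le m$, let $h_j$ be the value of \eqref{eq:rank} when $X_j$ is classified and the other $m$ points are the calibration sample. The numbers $h_j$ fill the groups of equal scores from the top, evenly within each group, until their sum is $\alpha\,(m+1)$. By exchangeability, $\E[\widehat H_S]=\alpha$.

Both $(h_j)_j$ and $(H_S(X_j))_j$ have the form $\one_{\{S(X_j)>s'\}}+\tau'\,\one_{\{S(X_j)=s'\}}$ with $\tau'\in[0,1]$. Of any two such vectors, one dominates the other in all coordinates. Using exchangeability again,
\[
\E\bigl[|\widehat H_S-H_S|\bigr]\ =\ \E\Bigl[\frac1{m+1}\sum_{j=0}^m|h_j-H_S(X_j)|\Bigr]\ =\ \E\Bigl[\Bigl|\alpha-\frac1{m+1}\sum_{j=0}^mH_S(X_j)\Bigr|\Bigr].
\]
The variance of $H_S$ is at most $\alpha\,(1-\alpha)$, and \eqref{eq:two} follows.

\emph{Step 3: the costs.} By \eqref{eq:cost},
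\[
L_{a,b}(H)-L_{a,b}(H_\eta)\ =\ \bigl(b-(a+b)\,q\bigr)\bigl(\E[H]-\alpha\bigr)+(a+b)\,\E[(\eta-q)\,(H_\eta-H)].
\]
As in \citet{Tasche}, both terms are non-negative in the cases (i)--(iii). Together with Step~1, this gives the first inequality of \eqref{eq:compare}. The second follows from Step~2, because
$R(\widehat H_S)-R(H_S)=\E[(\eta-\frac12)(H_S-\widehat H_S)]\le\frac12\,\E[|\widehat H_S-H_S|]$.\hfill\qed

\begin{remark}\label{rm:score}\normalfont\
\begin{itemize}
\item[(i)] Taking $t=0$ shows that $\Delta(\eta)=0$. For $S=\eta$, the first inequality of \eqref{eq:compare} is therefore Theorem~2.4 of \citet{Tasche}.
\item[(ii)] Ties do not enter the first term of \eqref{eq:Delta}. They enter the second term, but only where the error of the score exceeds $t$. Balancing the two terms produces the logarithm in the next section.
\end{itemize}
\end{remark}


\section{The minimax excess cost for smooth posterior probabilities}
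\label{se:minimax}

We use the smoothness and strong density conditions of \citet{AT}, with one constant $\xi$ in place of their four constants for the distribution of $X$. Lebesgue measure is denoted by $\vol$.

\begin{assumption}\label{as:smooth}
The numbers $d\in\mathbb{N}$, $\beta>0$, $L_0>0$ and $0<\xi\le1$ are fixed.
\begin{itemize}
\item $X$ has compact support $\mathcal{X}\subset[0,1]^d$ and a density with values in $[\xi,1/\xi]$ on $\mathcal{X}$. Every ball $B$ with centre in $\mathcal{X}$ and radius at most $\xi$ satisfies $\vol(B\cap\mathcal{X})\ge\xi\,\vol(B)$.
\item $\eta$ has a version $\mathbb{R}^d\to[0,1]$ which is $\lceil\beta\rceil-1$ times continuously differentiable. Its Taylor polynomial $\eta_x$ of that degree at $x$ satisfies $|\eta(x')-\eta_x(x')|\le L_0\,\|x'-x\|^\beta$ for all $x,x'$.
\end{itemize}
\end{assumption}

\begin{definition}\label{de:class}
Fix $\gamma\ge0$ and $\kappa\ge1$. A \emph{margin function} is a non-decreasing $M:(0,\infty)\to(0,1]$ with
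\begin{equation}\label{eq:M}
M(s\,t)\ \le\ s^\gamma M(t)\quad\text{and}\quad M(t)\ \ge\ 1\wedge\kappa\,t^{d/\beta}\qquad\text{for all } s\ge1,\ t>0.
\end{equation}
For $0\le\pi\le1$, the class $\mathcal{P}(\alpha,M,\pi)$ consists of the distributions of $(X,\one_A)$ which satisfy Assumptions~\ref{as:0} and~\ref{as:smooth} and for which, at some $(1-\alpha)$-quantile $q$ of $\eta$,
\[
\PP[\eta=q]\ \le\ \pi\qquad\text{and}\qquad\PP\bigl[0<|\eta-q|\le t\bigr]\ \le\ M(t)\quad\text{for all }t>0.
\]
\end{definition}
The usual margin condition is the case $M(t)=1\wedge\kappa\,t^\gamma$ and $\pi=1$. It satisfies \eqref{eq:M} under the familiar restriction $\gamma\beta\le d$. The choice $M\equiv1$, $\pi=1$ imposes no margin condition at all.

The data are $n\ge2$ labelled and $N\ge0$ unlabelled instances. They are drawn independently from the same population as the instance to be classified. A \emph{learning rule} $\widehat H$ is a measurable function of the data and of $X$ with values in $[0,1]$. We call it \emph{$\alpha$-exact} if $\E[\widehat H]=\alpha$ for every distribution of $(X,\one_A)$.

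Our plug-in rule trains a score $S$ on $\lceil n/2\rceil$ labelled instances. It then applies the rank RDC $\widehat H_S$, with the features of the other $m=N+\lfloor n/2\rfloor$ instances as calibration sample. By Theorem~\ref{th:score}, applied conditionally on the training sample, this rule is $\alpha$-exact.

To state the rate, put
\[
\rho=\frac{\beta}{2\beta+d},\qquad \sigma=n^{-\rho},\qquad \alpha_n=\Bigl(\frac{\log(en)}{n}\Bigr)^{d/(2\beta+d)},
\]
and define
\begin{equation}\label{eq:ell}
\Lambda(t)=1+\log\frac{\pi\vee M(t)}{\alpha\wedge M(t)},\qquad \ell=\Lambda(\sigma),\qquad \eps=\Bigl(\frac{\ell}{n}\Bigr)^{\rho}.
\end{equation}

\begin{theorem}\label{th:main}
Let
\begin{equation}\label{eq:Psi}
\Psi\ =\ \eps\,\bigl(\alpha\wedge M(\eps)\bigr)\ +\ \alpha^{(\beta\wedge1)/d}\sqrt{\frac{\alpha}{n+N}}.
\end{equation}
There are constants $c,C>0$, depending only on $d,\beta,L_0,\xi,\gamma$, such that the following holds for all $n\ge2$, $N\ge0$, $\alpha\in[\alpha_n,1/2]$, $\pi\in[0,1]$ and all margin functions $M$.
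\begin{itemize}
\item[(i)] The score $S$ of Lemma~\ref{le:score} below, which does not depend on $\alpha$, $\pi$, $M$, $\gamma$ or $\kappa$, satisfies
\[
\sup_{\mathcal{P}(\alpha,M,\pi)}R(\widehat H_S)\ \le\ C\,\Psi.
\]
\item[(ii)] There are positive numbers $\xi_0=\xi_0(d)$ and $\kappa_0=\kappa_0(d,\beta,L_0,\gamma)$ such that, if $\xi\le\xi_0$ and $\kappa\ge\kappa_0$, every $\alpha$-exact learning rule $\widehat H$ satisfies
\[
\sup_{\mathcal{P}(\alpha,M,\pi)}R(\widehat H)\ \ge\ c\,\Psi.
\]
\end{itemize}
\end{theorem}
Thus the minimax excess cost is of order $(a+b)\,\Psi$. The conditions on $\xi$ and $\kappa$ only keep the class from being too narrow. The two terms of \eqref{eq:Psi} have the following meaning:
\begin{enumerate}
\item The first term is the price of not knowing $\eta$. The instances that cannot be told apart from the threshold have mass about $\pi\vee M(\sigma)$. Among them, a mass of about $\alpha\wedge M(\sigma)$ must be picked correctly. The logarithm of the ratio is the information needed for each pick.
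\item The second term is the price of not knowing the distribution of the features.
\end{enumerate}
In the proofs, $c$ and $C$ denote positive constants which may change from line to line and depend at most on $d,\beta,L_0,\xi,\gamma$. We keep the notation $G=|\eta-q|$ and $D=|S-\eta|$.

Since $\alpha\wedge M(\sigma)\ge\sigma^{d/\beta}\ge1/n$, we have $1\le\ell\le\log(en)$. Consequently,
\begin{equation}\label{eq:facts}
\sigma\le\eps,\qquad \eps^{d/\beta}\le\alpha_n\le\alpha,\qquad \eps\,\bigl(\alpha\wedge M(\eps)\bigr)\ \ge\ \sigma^{1+d/\beta}\ \ge\ 1/n.
\end{equation}

The score must be accurate at all confidence levels simultaneously. We achieve this by intersecting confidence intervals. The idea goes back to \citet{Lepski}, and \citet{DLLO} used it for the same purpose in mean estimation.

\begin{lemma}\label{le:score}
There are a constant $K\ge1$ and a rule for computing a score $S$ from $\lceil n/2\rceil$ labelled instances, both depending only on $d,\beta,L_0,\xi$, such that under Assumption~\ref{as:smooth}, for almost all $x\in\mathcal{X}$,
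\begin{equation}\label{eq:tail}
\PP\bigl[|S(x)-\eta(x)|>K\,(z/n)^\rho\bigr]\ \le\ K\,e^{-z}\qquad\text{for all }z\ge0.
\end{equation}
\end{lemma}
\textbf{Proof.} We use Theorem~3.2 of \citet{AT}. It provides $[0,1]$-valued local polynomial estimators $\hat\eta_h$, based on $n'$ labelled instances, and positive constants $h_0,C_1,C_2,C_3$, depending only on $d,\beta,L_0,\xi$, such that for almost all $x\in\mathcal{X}$
\[
\PP\bigl[|\hat\eta_h(x)-\eta(x)|\ge\delta\bigr]\ \le\ C_1\exp(-C_2\,n'h^d\delta^2)\qquad\text{if }0<h\le h_0\text{ and }\delta>C_3\,h^\beta.
\]
Take $n'=\lceil n/2\rceil$. Choose $K_0\ge1$ with $K_0>C_3\,h_0^\beta$ and $C_2\,h_0^d\,K_0^2\ge2$. For $j=1,\dots,n$ put
\[
h_j=h_0\,(j/n)^{1/(2\beta+d)},\qquad\delta_j=K_0\,(j/n)^\rho,\qquad \mathcal{I}_j(x)=\bigl\{y\in[0,1]:|y-\hat\eta_{h_j}(x)|\le\delta_j\bigr\}.
\]
Then $\PP[\eta(x)\notin\mathcal{I}_j(x)]\le C_1e^{-j}$, and $\mathcal{I}_n(x)=[0,1]$. Let $S(x)$ be the left endpoint of the smallest non-empty set among the nested sets $\bigcap_{i\ge j}\mathcal{I}_i(x)$, $j=1,\dots,n$.

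If $\eta(x)\in\mathcal{I}_i(x)$ for all $i\ge j$, then $S(x)\in\mathcal{I}_j(x)$ and hence $|S(x)-\eta(x)|\le2\,\delta_j$. The probability that this condition fails is at most $2\,C_1e^{-j}$. Taking $j=\lfloor z\rfloor$ gives \eqref{eq:tail} for $1\le z\le n$, with $K=\max(2K_0,2eC_1,e)$. For $z<1$ and $z>n$, \eqref{eq:tail} is trivial.\hfill\qed

\textbf{Proof of Theorem~\ref{th:main} (i).} \emph{Step 1: the error of the score.} We apply Theorem~\ref{th:score} conditionally on the training sample, with $t=K\eps=K\sigma\ell^\rho$. By \eqref{eq:tail}, $\PP[D(x)>K\sigma y]\le K\exp(-y^{1/\rho})$ for $y\ge0$. The function $y\mapsto y^{1/\rho}$ is superadditive, and $\int_0^\infty\exp(-y^{1/\rho})\,dy\le1$. Hence, for almost all $x$,
\begin{align*}
\E\bigl[(D(x)-t-G(x)/4)_+\bigr]\ &=\ K\sigma\int_0^\infty\PP\bigl[D(x)>t+G(x)/4+K\sigma y\bigr]\,dy\\
&\le\ K^2\,\sigma\,e^{-\ell}\,\exp\Bigl(-\Bigl(\frac{G(x)}{4K\sigma}\Bigr)^{1/\rho}\Bigr).
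\end{align*}
By \eqref{eq:M}, the mean of the last factor over $X$ is
\[
\int_0^\infty e^{-z}\,\PP[G\le4K\sigma z^\rho]\,dz\ \le\ \pi+M(\sigma)\int_0^\infty e^{-z}\,(1\vee4Kz^\rho)^\gamma\,dz\ \le\ C\,\bigl(\pi\vee M(\sigma)\bigr).
\]
By \eqref{eq:ell}, $e^{-\ell}\,(\pi\vee M(\sigma))\le\alpha\wedge M(\sigma)$. Averaging over the training sample, we conclude that
\begin{equation}\label{eq:step1}
R(H_S)\ \le\ 4K\eps\,\bigl(\alpha\wedge M(8K\eps)\bigr)+C\,\sigma\,\bigl(\alpha\wedge M(\sigma)\bigr)\ \le\ C\,\eps\,\bigl(\alpha\wedge M(\eps)\bigr).
\end{equation}

\emph{Step 2: the variation of $\eta$ at the top.} We have $|\eta(x)-\eta(x')|\le C\,\|x-x'\|^{\beta\wedge1}$. For $\beta\le1$ this is part of Assumption~\ref{as:smooth}. For $\beta>1$, the polynomial $\eta_x$ is bounded by $1+L_0$ on the unit ball around $x$. This bounds its coefficients and thus the gradient of $\eta$ at $x$.

Let $\bar\eta$ be the maximum of $\eta$ on $\mathcal{X}$. Put $y=C'\alpha^{(\beta\wedge1)/d}$ and $U=\{x\in\mathcal{X}:\eta(x)\ge\bar\eta-y\}$. A ball of radius $r\le\xi$ around a maximiser has probability at least $c\,r^d$. Consider $r=(8\alpha/c)^{1/d}$ and a large enough constant $C'\ge K$. If $r\le\xi$, we get $\PP[X\in U]\ge8\alpha$. If $r>\xi$, then $\alpha$ is bounded below and we get $y\ge1$. We claim that in both cases
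\begin{equation}\label{eq:low}
\PP\bigl[\widehat H_S>0,\ \eta<\bar\eta-3y\bigr]\ \le\ 3K/n+e^{-\alpha m/2}.
\end{equation}
For $y\ge1$ the event is empty, so suppose that $\PP[X\in U]\ge8\alpha$. Since $y\ge K\alpha_n^{\beta/d}=K\,(\log(en)/n)^\rho$, \eqref{eq:tail} gives $\PP[D(x)>y]\le K/n$. We exclude three events.
\begin{itemize}
\item The event $D(X)>y$ has probability at most $K/n$.
\item Let $U'=\{x\in U:D(x)\le y\}$, a set determined by the training sample. By Markov's inequality, the event that $U'$ has less than half the mass of $U$ has probability at most $2K/n$.
\item Otherwise $U'$ has mass at least $4\alpha$. By Chernoff's bound, the event that at most $2\alpha m$ calibration points fall into $U'$ then has conditional probability at most $e^{-\alpha m/2}$.
\end{itemize}
Outside these events, $\eta(X)<\bar\eta-3y$ implies $S(X)<\bar\eta-2y\le S(x)$ for all $x\in U'$. So more than $2\alpha m\ge\alpha\,(m+1)$ calibration points have a larger score than $X$, and $\widehat H_S=0$. This proves \eqref{eq:low}.

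\emph{Step 3: the error of the threshold.} We have $m\ge(n+N)/3$ and hence $\alpha m\ge n^{2\rho}/3$. The right-hand side of \eqref{eq:low} is therefore at most $C/n$. Since $\E[\widehat H_S]=\E[H_S]$, \eqref{eq:two} and \eqref{eq:low} give
\[
R(\widehat H_S)-R(H_S)\ =\ \E\bigl[(\bar\eta-\eta)\,(\widehat H_S-H_S)\bigr]\ \le\ 3\,y\,\sqrt{\frac{\alpha}{m+1}}+\frac Cn.
\]
Together with \eqref{eq:step1} and \eqref{eq:facts}, this proves (i).\hfill\qed

For the lower bound we perturb $\eta$ on small cubes, as in \citet{AT} and \citet{RV}. To keep the support regular for all $\alpha$ and $\pi$, we use cubes of many sizes. A \emph{dyadic cube} $Q\subset[0,1)^d$ is a product of intervals $[i\,2^{-j},(i+1)\,2^{-j})$ of common length $s(Q)=2^{-j}$. Its \emph{core} $Q^\circ$ is the concentric closed cube of side $s(Q)/(2d)$.

\begin{lemma}\label{le:cubes}
Let $\mathcal{Q}$ be a finite partition of $[0,1)^d$ into dyadic cubes. Let $p_Q$ be probability weights with $1/4\le p_Q/\vol(Q)\le2^{d+1}$. Suppose that, with probability $p_Q$, $X$ is drawn uniformly from $Q^\circ$.
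\begin{itemize}
\item[(i)] There is $\xi_0(d)>0$ such that $X$ satisfies Assumption~\ref{as:smooth} whenever $\xi\le\xi_0(d)$.
\item[(ii)] There is $c_\ast=c_\ast(d,\beta,L_0)\in(0,1/4]$ such that, whenever $|y_Q|\le c_\ast s(Q)^\beta$ for all $Q$, some $\eta$ as in Assumption~\ref{as:smooth} equals $\frac12+y_Q$ on each $Q^\circ$.
\item[(iii)] Let $\mathcal{Q}'\subset\mathcal{Q}$ contain at most $2^{d+1}$ cubes of each size. Suppose that $G\ge c'\,s(Q)^\beta$ on $Q^\circ$ for all $Q\in\mathcal{Q}'$, with $c'>0$. If $\kappa\ge4^{d+2}\,(c')^{-d/\beta}$, then $\PP[X\in\bigcup\mathcal{Q}',\ G\le t]\le M(t)/2$ for all $t$ with $M(t)<1$.
\end{itemize}
\end{lemma}
\textbf{Proof.} (i) On the cores, the density lies between $(2d)^d/4$ and $2^{d+1}(2d)^d$. Consider a ball of radius $r\le1$ around $x\in Q^\circ$, and let $s$ be the power of two in $(r/(2\sqrt d),\,r/\sqrt d\,]$. If $s\ge s(Q)$, the dyadic cube of side $s$ containing $x$ lies in the ball and is a union of members of $\mathcal{Q}$. If $s<s(Q)$, the ball contains a subcube of $Q^\circ$ of side $s/(2d)$. In both cases the ball meets the support in a volume of at least $(s/(2d))^d$.

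(ii) Let $\varphi:\mathbb{R}^d\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]^d$ and supported in $(-\frac12,\frac12)^d$. With $x_Q$ the centre of $Q$, put $\eta(x)=\frac12+\sum_Qy_Q\,\varphi((x-x_Q)/s(Q))$. By scaling, the derivatives of order $\lceil\beta\rceil-1$ of each summand are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C(d,\beta)\,c_\ast$. At any two given points at most two summands are involved. For small $c_\ast$, the claim follows from Taylor's formula.

(iii) The probability is at most $\sum4^{d+1}s^d$, summed over the powers of two $s\le(t/c')^{1/\beta}$. This is at most $2\cdot4^{d+1}(t/c')^{d/\beta}\le\kappa\,t^{d/\beta}/2$. If $M(t)<1$, then $\kappa\,t^{d/\beta}\le M(t)$ by \eqref{eq:M}.\hfill\qed

\textbf{Proof of Theorem~\ref{th:main} (ii).} It suffices to bound the supremum from below by a multiple of each term of $\Psi$. Steps 1 to 4 deal with the first term and Step~5 with the second. All requirements on $\kappa$ will depend only on $d,\beta,L_0,\gamma$.

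\emph{Step 1: the scales.} Let $h$ be the power of two in $(2^{-6}\eps^{1/\beta},\,2^{-5}\eps^{1/\beta}]$. For $\lambda\in(0,c_\ast]$ put
\[
\delta=\lambda\,h^\beta,\qquad v=\pi\vee M(\delta/2),\qquad w=\alpha\wedge M(\delta/2),\qquad\ell'=\Lambda(\delta/2)=1+\log(v/w).
\]
Both $\log(\pi\vee M)$ and $\log(\alpha\wedge M)$ are non-decreasing and $1$-Lipschitz functions of $\log M$. With \eqref{eq:M}, this gives $|\Lambda(t)-\Lambda(t')|\le\gamma\,|\log(t/t')|$. Hence
\[
\ell\ \le\ \ell'+\gamma\,\bigl(\log(1/\lambda)+(6\beta+1)\log2+\rho\log\ell\bigr).
\]
Since $\gamma\rho\log\ell-\ell/2$ is bounded above and $\ell'\ge1$, we get $\ell\le C(d,\beta,\gamma)\,\ell'\log(e/\lambda)$. We can therefore fix $\lambda$, depending only on $d,\beta,L_0,\gamma$, such that
\begin{equation}\label{eq:lambda}
64\,\lambda^2\,\ell\ \le\ \ell'.
\end{equation}
By \eqref{eq:facts}, $2^{d+4}h^d\le\eps^{d/\beta}\le\alpha$. For $\kappa\ge2^{d+4}(2/\lambda)^{d/\beta}$, \eqref{eq:M} also gives $2^{d+4}h^d\le M(\delta/2)$. So $w\ge2^{d+4}h^d$.

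\emph{Step 2: the distributions.} Choose dyadic cubes $Z$ and $T$ in opposite corners of $[0,1)^d$, and a power of two $u$, with
\[
2^{-d-2}v<\vol(Z)\le v/4,\qquad2^{-d-1}\alpha<\vol(T)\le\alpha/2,\qquad2^{-d-4}w<u\le2^{-d-3}w.
\]
The two cubes have sides at most $1/2$, so they are disjoint, and $s(T)\ge h$. The numbers $I=u/h^d$ and $J=\vol(Z)/u$ are powers of two with $I\ge1$ and $J>2v/w\ge2$. In particular,
\begin{equation}\label{eq:J}
J\ \ge\ 4\qquad\text{and}\qquad\log J\ \ge\ \ell'/2.
\end{equation}
Split $Z$ into $I\,J$ dyadic \emph{cells} of side $h$, and group them into $I$ blocks of $J$ cells. Partition the complement of $Z\cup T$ into its maximal dyadic cubes, called \emph{background} cubes. The parent of a background cube contains $Z$ or $T$. So there are finitely many of them, and at most $2\,(2^d-1)$ of each size.

Give weight $h^d$ to each cell and weight $\alpha-u\in[\alpha/2,\alpha]$ to $T$. Spread the remaining weight over the background cubes in proportion to their volumes. This weight lies in $[1/4,1]$ and the total background volume lies in $[1/2,1]$. Hence Lemma~\ref{le:cubes} applies.

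For $\omega\in\{1,\dots,J\}^I$, \emph{mark} cell number $\omega_i$ of block $i$. Define the distribution $\PP_\omega$ by Lemma~\ref{le:cubes}~(ii) with
\[
y_Q\ =\ \begin{cases}c_\ast\,s(T)^\beta, & Q=T,\\ \delta, & Q\text{ a marked cell},\\ 0, & Q\text{ an unmarked cell},\\ -c_\ast\,s(Q)^\beta, & Q\text{ a background cube}.\end{cases}
\]
The marked cells have total weight $u$, and $y_T\ge\delta$. Thus $H_\eta$ is the indicator of $T$ and the marked cells, and every $q\in[\frac12,\frac12+\delta]$ is a $(1-\alpha)$-quantile of $\eta$.

\emph{Step 3: $\PP_\omega$ belongs to $\mathcal{P}(\alpha,M,\pi)$.} We distinguish two cases.
\begin{itemize}
\item If $\pi>M(\delta/2)$, take $q=\frac12$. The ties are the unmarked cells, of weight at most $v/4\le\pi$. On the marked cells $G=\delta$, and their weight is $u\le M(\delta/2)/2$.
\item If $\pi\le M(\delta/2)$, take $q=\frac12+\frac\delta2$. There are no ties. On all cells $G=\delta/2$, and their weight is at most $v/4\le M(\delta/2)/2$.
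\end{itemize}
In both cases the cells contribute at most $M(t)/2$ to $\PP[0<G\le t]$. On $T$ and on the background cubes, $G\ge c_\ast s(Q)^\beta/2$. By Lemma~\ref{le:cubes}~(iii), for large $\kappa$ they contribute at most $M(t)/2$ whenever $M(t)<1$. If $M(t)=1$, there is nothing to prove.

\emph{Step 4: finding the marked cells.} Let $\widehat H$ be any learning rule with $\E[\widehat H]\le\alpha$ under all $\PP_\omega$. With $q'=\frac12+\frac\delta2$,
\begin{equation}\label{eq:budget}
R(\widehat H)\ =\ \E\bigl[(\eta-q')(H_\eta-\widehat H)\bigr]+q'\,\bigl(\alpha-\E[\widehat H]\bigr)\ \ge\ \frac\delta2\,\E\bigl[|H_\eta-\widehat H|\,\one_{\{X\in Z\}}\bigr].
\end{equation}
Let $f_{ij}$ be the average of $\widehat H$ over the core of cell $j$ in block $i$. This is a function of the data. Let $\hat\omega_i$ be the first index $j$ which maximises $f_{ij}$. Given the data, block $i$ contributes
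\[
h^d\Bigl(1-f_{i\omega_i}+\sum_{j\ne\omega_i}f_{ij}\Bigr)\ \ge\ h^d\,\one_{\{\hat\omega_i\ne\omega_i\}}
\]
to the last expectation in \eqref{eq:budget}.

Now draw $\omega$ uniformly and condition on all coordinates except $\omega_i$. The distribution of $X$ does not depend on $\omega$, and changing $\omega_i$ affects the labels in two cells only. Since $\delta\le1/4$, the Kullback--Leibler divergence between the distributions of the data for two values of $\omega_i$ is
\[
n\,h^d\,\delta\,\log\frac{1/2+\delta}{1/2-\delta}\ \le\ 8\,n\,h^d\delta^2\ \le\ 8\,\lambda^2\,\ell\ \le\ \tfrac14\log J.
\]
Here we used $n\,h^{2\beta+d}\le n\,\eps^{1/\rho}=\ell$, \eqref{eq:lambda} and \eqref{eq:J}. The mutual information between $\omega_i$ and the data obeys the same bound. Fano's inequality and $J\ge4$ give
\[
\PP[\hat\omega_i\ne\omega_i]\ \ge\ 1-\frac{\frac14\log J+\log2}{\log J}\ \ge\ \frac14.
\]
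So the average of $R(\widehat H)$ over $\omega$ is at least $\delta\,I\,h^d/8=\delta\,u/8$. Finally, $\delta\ge c\,\eps$, and \eqref{eq:M} gives $u\ge c\,w\ge c\,(\delta/(2\eps))^\gamma\,(\alpha\wedge M(\eps))$. Hence $R(\widehat H)\ge c\,\eps\,(\alpha\wedge M(\eps))$ for some $\omega$.

\emph{Step 5: the second term.} Let $T=[0,s)^d$ be dyadic with $2^{-d-1}\alpha<s^d\le\alpha/2$. The maximal dyadic cubes in its complement are the cubes $s'\,(\mathbf{e}+[0,1)^d)$, where $s'$ is a power of two in $[s,1/2]$ and $\mathbf{e}\in\{0,1\}^d\setminus\{0\}$. Give weight $\alpha$ to $T$, and spread the weight $1-\alpha$ over the other cubes in proportion to their volumes. Again Lemma~\ref{le:cubes} applies.

If $\beta\le1$, define $\eta$ by Lemma~\ref{le:cubes}~(ii), with $y_T=c_\ast s^\beta$ and $y_Q=-c_\ast s(Q)^\beta$ for $Q\ne T$. If $\beta>1$, put
\[
\eta(x)=\frac12+c_1\sin g(x),\qquad g(x)=\frac1d\Bigl(\frac{(d+1)\,s}2-\sum_{i=1}^dx_i\Bigr),
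\]
with $c_1=c_1(d,\beta,L_0)>0$ so small that Assumption~\ref{as:smooth} holds. We have $|g|\le1$ on $[0,1]^d$. On a core $Q^\circ$, the sum $\sum_ix_i$ differs from its value at the centre by at most $s(Q)/4$. Hence $g\ge s/(4d)$ on $T^\circ$, and $g\le-s(Q)/(4d)$ on every other core.

In both cases, $q=\frac12$ is a $(1-\alpha)$-quantile without ties, $H_\eta=\one_{\{X\in T\}}$, and $G\ge c'\,s(Q)^{\beta\wedge1}\ge c'\,s(Q)^\beta$ on every core, with $c'=c'(d,\beta,L_0)>0$. By Lemma~\ref{le:cubes}~(iii), the distribution belongs to $\mathcal{P}(\alpha,M,\pi)$ for large $\kappa$. For an $\alpha$-exact rule,
\begin{equation}\label{eq:gap}
R(\widehat H)\ =\ \E\bigl[G\,|H_\eta-\widehat H|\bigr]\ \ge\ c\,\alpha^{(\beta\wedge1)/d}\;\E\bigl[(1-\widehat H)\,\one_{\{X\in T\}}\bigr].
\end{equation}

We now use the completeness argument for similar tests \citep{LS}. Let $\nu=n+N+1$, and let $V$ be the number of the $\nu$ feature vectors, $X$ included, that fall into $T$. Replace the weight of $T$ by an arbitrary $p\in(0,1)$, keeping the conditional distributions given $X\in T$ and given $X\notin T$. Then $V$ is binomial with parameters $\nu$ and $p$, and conditional expectations given $V$ do not depend on $p$. Exactness gives
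\[
\sum_{j=0}^\nu\binom\nu j\,p^j\,(1-p)^{\nu-j}\,\E[\widehat H\,|\,V=j]\ =\ \alpha\qquad\text{for all }p\in(0,1).
\]
The polynomials $p^j(1-p)^{\nu-j}$ are linearly independent, so $\E[\widehat H\,|\,V]=\alpha$. Since $\PP[X\in T\,|\,V]=V/\nu$, it follows that
\[
\E\bigl[(1-\widehat H)\,\one_{\{X\in T\}}\,\big|\,V\bigr]\ \ge\ (V/\nu-\alpha)_+.
\]
Return to $p=\alpha$. The variance $\zeta^2=\nu\,\alpha\,(1-\alpha)$ of $V$ is at least $1/2$. Its fourth central moment is therefore at most $3\zeta^4+\zeta^2\le5\zeta^4$. H\"older's inequality gives $\E[|V-\nu\alpha|]\ge\zeta/\sqrt5$. Hence $\E[(V/\nu-\alpha)_+]\ge\zeta/(2\sqrt5\,\nu)\ge c\sqrt{\alpha/(n+N)}$. With \eqref{eq:gap}, this completes the proof.\hfill\qed

\begin{remark}\label{rm:main}\normalfont\
\begin{itemize}
\item[(i)] Steps 1 to 4 only use that $\E[\widehat H]\le\alpha$ on the class, and all the $\PP_\omega$ have the same feature distribution. So the first term of $\Psi$ cannot be avoided by relaxing the constraint to $\E[\widehat H]\le\alpha$, or by knowing the distribution of $X$. Step~5 does use exactness.
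\item[(ii)] Inequality \eqref{eq:budget} explains why ties are costly only under a constraint. An unconstrained classifier with threshold $\frac12$ can select all of $Z$ at no loss. A constrained classifier has room for the marked cells only, and must find them.
\item[(iii)] Exchanging the two classes and replacing $H$ by $1-H$ gives the theorem for $1/2\le\alpha\le1-\alpha_n$, with $1-\alpha$ in place of $\alpha$ in \eqref{eq:ell} and \eqref{eq:Psi}.
\end{itemize}
\end{remark}


\section{Consequences for precision and recall at the top}
\label{se:precision}

The precision of $H$ is $\E[H\,\one_A]/\E[H]$ and its recall is $\E[H\,\one_A]/\PP[A]$. For $\E[H]=\alpha$ we therefore have
\begin{subequations}
\begin{align}
\text{precision}(H_\eta)-\text{precision}(H)\ &=\ R(H)/\alpha,\\
\text{recall}(H_\eta)-\text{recall}(H)\ &=\ R(H)/\PP[A].
\end{align}
\end{subequations}
So Theorem~\ref{th:score} bounds both losses for any score. If $k=\alpha\,(m+1)$ is an integer, the rank RDC selects the $k$ highest scores in a list of $m+1$ instances and breaks ties at random. Its precision is then the expected precision@$k$ of that list.

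Under the conditions of Theorem~\ref{th:main}~(ii), the minimax loss of precision at the top is of order $\Psi/\alpha$. We evaluate it in three cases.

\textbf{No margin condition.} Let $M\equiv1$ and $\pi=1$. Then $\ell=\log(e/\alpha)$. The second term of $\Psi/\alpha$ is at most $(\alpha n)^{-1/2}\le n^{-\rho}$. Hence the minimax loss of precision is of order
\begin{equation}\label{eq:nomargin}
\Bigl(\frac{\log(e/\alpha)}{n}\Bigr)^{\beta/(2\beta+d)},
\end{equation}
uniformly in $\alpha_n\le\alpha\le1/2$ and $N\ge0$. As $\alpha$ decreases from $1/2$ to $\alpha_n$, \eqref{eq:nomargin} moves from the rate for estimating $\eta$ in the mean to the rate for estimating it in the supremum norm. Unlabelled data do not improve the order.

\textbf{Fixed top fraction with ties.} Let $M(t)=1\wedge\kappa\,t^\gamma$ with $0<\gamma\le d/\beta$, and let constants depend also on $\alpha$ and $\kappa$. Then $\alpha\wedge M(t)$ is of order $t^\gamma$ for $t\le1$, and $\ell$ is of order $\log(e+\pi\,n^{\gamma\rho})$. Uniformly in $\pi\in[0,1]$, the minimax loss of precision is of order
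\begin{equation}\label{eq:ties}
\Bigl(\frac{\log(e+\pi\,n^{\gamma\rho})}{n}\Bigr)^{(1+\gamma)\rho}+\frac1{\sqrt{n+N}}.
\end{equation}
As long as $\pi=O(n^{-\gamma\rho})$, this has the order of the lower bound that \citet{CDH} found in their problem without ties. For any fixed $\pi>0$, the first term is $(\log n/n)^{(1+\gamma)\rho}$. It then exceeds the unconstrained rate of \citet{AT} by an unbounded factor. Formula \eqref{eq:ties} describes the whole transition between the two regimes.

\textbf{Small top fraction without ties.} Keep $M(t)=1\wedge\kappa\,t^\gamma$ and let $\pi=0$. Let constants depend on $\kappa$ but not on $\alpha$. The first term of $\Psi/\alpha$ is of order
\[
\frac{n^{-(1+\gamma)\rho}}{\alpha}\quad\text{if }\alpha\ge n^{-\gamma\rho},\qquad\qquad
\Bigl(\frac{\log(e\,n^{-\gamma\rho}/\alpha)}{n}\Bigr)^{\rho}\quad\text{if }\alpha<n^{-\gamma\rho}.
\]
Once the top fraction falls below $n^{-\gamma\rho}$, the margin condition improves on \eqref{eq:nomargin} only inside the logarithm.


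\section{Conclusions}
\label{se:concl}

\citet{Tasche} argued for plug-in classifiers because one estimate of the posterior probability serves every top fraction. We have shown that, for smooth posterior probabilities, this convenience costs at most a constant factor in worst-case excess cost. One score, cut off by ranks, is minimax optimal simultaneously for all costs, margin functions, tie probabilities and top fractions between $\alpha_n$ and $1-\alpha_n$. Ties and small top fractions make the problem harder through the same logarithm \eqref{eq:ell}.

Some questions are left open. For $\alpha<\alpha_n$ the top fraction is smaller than the resolution of the estimator. There, Theorem~\ref{th:score} still gives an upper bound, but we have not proved a matching lower bound. Our score also needs the constants of Assumption~\ref{as:smooth} to be known. Finally, the constraint is met on average over the samples, and a guarantee conditional on the samples may have a different price.


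\end{document}
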